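\documentclass[numbers]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts,hyperref}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Volume}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfa}{\boldsymbol{a}}
\newcommand{\bfb}{\boldsymbol{b}}
\newcommand{\bfe}{\boldsymbol{e}}
\newcommand{\bfxi}{\boldsymbol{\xi}}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{alg}{Algorithm}

\begin{document}
\begin{frontmatter}

\title{Correcting the Correctors of Legacy Artificial Intelligence Systems: Sharp Thresholds and a Case Study}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A corrector attached to an Artificial Intelligence (AI) system can create errors of its own, and these call for another corrector. We determine how many rounds of correction are needed when each error receives its own Fisher discriminant. The recursion stops on every data set. For random points in the $n$-dimensional ball, $d$ rounds can handle about $(d+1)^{n/2}$ points, and we find the limit law at each of these thresholds. In particular, two rounds of Fisher discriminants handle exponentially more points than one round of arbitrary hyperplanes. For large samples from any convex body, the number of rounds is asymptotic to the squared ratio of the radius of the whitened body to the spacing of the data. We also find the thresholds for product measures and the worst-case order over all log-concave distributions. A case study of Gaussian data gives closed formulas, including those for the recursion started by a single error.
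\end{abstract}

\end{frontmatter}

\section{Introduction}

Retraining a deployed AI system each time it makes a mistake is expensive. A cheaper repair is to leave the system alone and attach a few linear discriminants that recognize the erroneous situations and change the output there. Stochastic separation theorems \cite{GT17}, \cite{GGGMT18} explain why this works: in high dimension, Fisher's discriminant cuts each point of a very large random sample away from all the others.

The limits of this phenomenon are well understood \cite{GGT21}, \cite{SZ20}. Fisher separability is guaranteed for about $2^{n/2}$ points in the $n$-dimensional ball, for about $2^{n/4}$ Gaussian points, and for only $\exp(\Theta(\sqrt n))$ points from the worst log-concave distribution. Other hyperplanes restore exponential capacity for log-concave data \cite{GGMT26}. In the ball, however, no choice of hyperplanes improves the exponent: among $(2+\varepsilon)^{n/2}$ points, some point lies in the convex hull of the rest with high probability \cite{BF88}.

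Past these limits a corrector damages decisions that used to be right. Tyukin, Gorban, Green and Prokhorov \cite{TGGP19} provide for this by making their Algorithm~1 a recursion. The corrected system is treated as a new legacy system, its errors are collected, and another ensemble is attached. Their theorems and experiments concern one round. We are not aware of any study of whether the recursion stops, or of what its later rounds achieve.

In this work we answer both questions for ensembles with one node per error. The recursion always stops, and its worst-case length equals the length of the longest chain of Fisher-inseparable points. We then compute this length for random data. The three capacities quoted above turn out to be the first terms of the sequences
\[
(d+1)^{n/2},\qquad \big((d+1)!\big)^{\frac{n}{2(d+1)}},\qquad \exp\big(\Theta(\sqrt{nd})\big)\quad (d\le n),
\]
where $d$ is the number of rounds. For the ball we obtain a limit law, which sharpens the known estimate even for $d=1$. For arbitrary convex bodies and large samples we obtain the number of rounds with its exact constant.

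Units that correct the mistakes of earlier units go back to constructive learning methods such as the upstart and offset algorithms \cite{Frean90}, \cite{ME92}. Our chain problem resembles the longest chain problem in a cube \cite{BW88} and the counting of convex layers \cite{Dalal04}, where the sample size tends to infinity in a fixed dimension. The proofs borrow the barrier argument for branching processes \cite{Bramson78} and the second moment method for small subgraphs \cite{JLR00}. The results on convex bodies and log-concave measures rely on the slicing theorem of Klartag and Lehec \cite{KL25} and on covering estimates of Giannopoulos and Milman \cite{GM14}.

Section \ref{sec:statement} formulates the problem. Section \ref{sec:result} gives the theorems (Section \ref{sec:math}) and then the algorithm and its cost (Section \ref{sec:algorithm}). Section \ref{sec:case} works out the Gaussian case, and Section \ref{sec:conclusion} concludes. All proofs are in \ref{app:proofs}, apart from one geometric lemma, which is proved in \ref{app:balls}.

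\section*{Notation}

\begin{itemize}
\item $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm;
\item $B_n(R)$ is the ball of radius $R$ about $0$ in $\Real^n$;
\item $\Volume$ is Lebesgue volume, and $V_n=\Volume(B_n(1))$;
\item a distribution is {\it isotropic} if it has zero mean and identity covariance, and a convex body is isotropic if the uniform distribution on it is;
\item $\mathrm{KL}(\cdot\|\cdot)$ is relative entropy, and logarithms are natural;
\item limits are taken as $n\to\infty$, and {\it w.h.p.} means with probability tending to $1$;
\item $c,C$ are positive constants, independent of $n$, that may change from line to line.
\end{itemize}

\section{Problem Statement}\label{sec:statement}

Consider a core AI with a binary output. As in \cite{TGGP19}, each of its decisions comes with a measurement $\bfx\in\Real^n$. Let $\cS$ be a set of $N$ distinct measurements that affinely spans $\Real^n$, and let $\cY\subset\cS$ correspond to the wrong decisions. Let $\overline{\bfx}$ and $\Sigma$ be the mean and covariance of $\cS$, and let $\tilde\bfx=\Sigma^{-1/2}(\bfx-\overline{\bfx})$ be the whitened version of $\bfx$.

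We study Algorithm~1 of \cite{TGGP19} with one cluster per error and with label swapping as the correcting action. All principal components and all nodes are retained, and the optional projection is omitted. The Fisher weight vector of an error $\bfx$ is then proportional to $\tilde\bfx$, because the other whitened points have a mean proportional to $\tilde\bfx$ and a covariance of the form $aI-b\tilde\bfx\tilde\bfx^T$. So the node of $\bfx$ fires on $\bfy$ exactly when
\begin{equation}\label{eq:link}
\langle\tilde\bfy-\tilde\bfx,\tilde\bfx\rangle\ge0 .
\end{equation}
Write $\bfx\to\bfy$ if (\ref{eq:link}) holds and $\bfy\ne\bfx$. The output is swapped wherever at least one node fires. This removes all current errors and may create new ones:
\begin{equation}\label{eq:recursion}
\cY^1=\cY,\qquad \cY^{i+1}=\{\bfy\in\cS\setminus\cY^i\ |\ \bfx\to\bfy\ \mbox{for some}\ \bfx\in\cY^i\}.
\end{equation}
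The number of rounds and its worst-case value are
\[
T(\cS,\cY)=\inf\{i\ge0\ |\ \cY^{i+1}=\emptyset\},\qquad T(\cS)=\max_{\cY\subset\cS}T(\cS,\cY).
\]
Fisher separability of the whitened data is the statement $T(\cS)=1$. We ask:
\begin{itemize}
\item[1)] is $T(\cS)$ always finite, and
\item[2)] how large can a random sample be if $d$ rounds are to suffice?
\end{itemize}

\section{Main Results}\label{sec:result}

\subsection{Mathematical Foundations}\label{sec:math}

A {\it $D$-chain} is a sequence $\bfx_1\to\bfx_2\to\dots\to\bfx_D$ in $\cS$. It {\it alternates} with respect to $\cY$ if $\bfx_j\in\cY$ exactly for odd $j$.

\begin{thm}[Termination]\label{thm:termination}
For all $\cS$ and $\cY$, the number $T(\cS,\cY)$ is finite. It is at most the number of points in a longest chain starting in $\cY$, and at least the number of points in a longest alternating chain. In particular, $T(\cS)$ is the number of points in a longest chain.
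\end{thm}
This and all subsequent statements are proved in \ref{app:proofs}.

The remaining results concern random data.
\begin{assume}\label{assume}
The set $\cS$ consists of $N$ i.i.d. points, where $e^{\sqrt n}\le N\le e^{n^2}$. Their distribution either has a log-concave density, or is $\mu^{\otimes n}$ for a fixed zero-mean distribution $\mu$ with a density on $[-1,1]$.
\end{assume}
We speak of {\it random errors} if each point is put in $\cY$ independently with a fixed probability $q\in(0,1)$.

\begin{thm}[Limit law in the ball]\label{thm:ball}
Let the points be uniform in $B_n(1)$. Fix $d\ge1$, and suppose that $N/(d+1)^{n/2}\to\lambda\in(0,\infty)$. Then
\begin{equation}\label{eq:limit_law}
P\big(T(\cS)\le d\big)\to\exp\left(-\frac{\lambda^{d+1}}{(d+1)\sqrt{2^d\,(d+1)!}}\right).
\end{equation}
\end{thm}

\begin{cor}\label{cor:floor}
Let the points be uniform in $B_n(1)$, and let $N^{2/n}\to a$, where $a>1$ is not an integer. Then $T(\cS)=\lfloor a\rfloor$ w.h.p. For random errors, $T(\cS,\cY)=\lfloor a\rfloor$ w.h.p. as well.
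\end{cor}

\begin{rem}\normalfont
For $d=1$, Theorem \ref{thm:ball} says that $\lambda2^{n/2}$ points are Fisher separable with limiting probability $e^{-\lambda^2/4}$. The estimate in \cite{GGT21} is $1-\lambda^2/2$, where $\lambda^2/2$ is the limiting expected number of inseparable pairs. The first moment is thus too large by a factor of $2$, and in general by a factor of $d+1$. The excess comes from rare samples that contain a shorter chain unusually close to the origin.
\end{rem}

We turn to product measures, the setting of \cite{TGGP19}. For a probability measure $\nu$ on $\Real^D$ and $J\subset\{1,\dots,D\}$, let $\nu_J$ be the marginal on $J$, and put
\[
H_J(\nu)=\mathrm{KL}(\nu_J\|\mu^{\otimes J}),\qquad G_j(\nu)=\int (t_{j+1}-t_j)\,t_j\,d\nu(t),\quad 1\le j<D .
\]

\begin{thm}[Product measures]\label{thm:product}
Let the points have distribution $\mu^{\otimes n}$ as in Assumption \ref{assume}, and let $n^{-1}\log N\to\alpha\in(0,\infty)$. Fix $d\ge1$ and define
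\begin{equation}\label{eq:variational}
\alpha_d=\min_{\nu}\ \max_{J\ne\emptyset}\frac{H_J(\nu)}{|J|},
\end{equation}
where $\nu$ ranges over probability measures on $[-1,1]^{d+1}$ with all $G_j(\nu)\ge0$. Then $0<\alpha_d<\infty$, and
\begin{itemize}
\item[1)] if $\alpha<\alpha_d$, then $T(\cS)\le d$ w.h.p.;
\item[2)] if $\alpha>\alpha_d$, then $T(\cS,\cY)>d$ w.h.p. for random errors.
\end{itemize}
\end{thm}

When many rounds are needed, one formula covers all convex bodies. Because of whitening, $T$ is invariant under affine maps of the data, so the body may be taken isotropic.

\begin{thm}[Convex bodies]\label{thm:convex}
Let the points be uniform in an isotropic convex body $K\subset\Real^n$, and let $R=\max_{\bfx\in K}\|\bfx\|$. Suppose that $n^{-1}\log N\to\infty$ and $n^{-2}\log N\to0$. Then w.h.p.
\begin{equation}\label{eq:convex}
T(\cS)=(1+o(1))\left(N\,\frac{\Volume(B_n(R))}{\Volume(K)}\right)^{2/n}.
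\end{equation}
The same holds for $T(\cS,\cY)$ with random errors.
\end{thm}

\begin{rem}\normalfont
The main term in (\ref{eq:convex}) is $(R/\ell_0)^2$, where $\ell_0$ is the radius of a ball of volume $\Volume(K)/N$. For the ball, the cube and the simplex it is asymptotic to
\[
N^{2/n},\qquad \frac{\pi e}{2}\,N^{2/n},\qquad \frac{2\pi}{e}\,n\,N^{2/n},
\]
respectively.
\end{rem}

\begin{thm}[Log-concave distributions]\label{thm:logconcave}
Let $e^{\sqrt n}\le N\le e^{n^2}$, and put
\[
\Phi=\frac{\min\{\log N,\,n\}^2}{n}\,N^{2/n}.
\]
There are absolute constants $c,C>0$ such that $T(\cS)\le C\Phi$ w.h.p. for every sequence of log-concave densities, and $T(\cS)\ge c\Phi$ w.h.p. for some such sequence.
\end{thm}

\subsection{Recursive AI up-training}\label{sec:algorithm}

Recursion (\ref{eq:recursion}) needs no knowledge of the distribution and no optimization.

\begin{alg}[Recursive correction, after \cite{TGGP19}]\label{alg}\normalfont
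Center and whiten $\cS$ once, and set $\cY^1=\cY$. For $i=1,2,\dots$, as long as $\cY^i\neq\emptyset$:
\begin{enumerate}
\item {\it Training.} Create the node (\ref{eq:link}) for each $\bfx\in\cY^i$.
\item {\it Integration.} Swap the output of the current system whenever at least one of the new nodes fires.
\item {\it Testing.} Let $\cY^{i+1}$ be the set of errors of the combined system on $\cS$.
\end{enumerate}
\end{alg}

Round $i$ takes $O(nN|\cY^i|)$ operations. In the ball, two extra rounds square the capacity, from $2^{n/2}$ to $2^n$, with a negligible number of extra nodes.

\begin{cor}\label{cor:cost}
Let the points be uniform in $B_n(1)$, let the errors be random, and let $N^{1/n}\to b\in(1,2)$. Then w.h.p. Algorithm \ref{alg} stops within three rounds and creates $(1+o(1))|\cY|$ nodes in total.
\end{cor}

Termination depends on the choice of nodes. Suppose that (\ref{eq:link}) is replaced by $\langle\tilde\bfy,\tilde\bfx\rangle\ge\theta$, with a common threshold $\theta$. If an error and a correct point each trigger both of their nodes, then they exchange roles forever. Merging errors can also produce a cycle. Let $\cS$ consist of the signed permutations of $(2,1,0)$, and treat the positively correlated errors $(2,\pm1,0)$ as one cluster. Its Fisher node fires on all four points with first coordinate $2$. The new errors are $(2,0,\pm1)$, and the next round restores the original pair.

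\section{Correcting Gaussian Data: a Case Study}\label{sec:case}

For Gaussian data the thresholds can be computed exactly. One can also follow the recursion started by a single typical error.

\begin{thm}[Gaussian thresholds]\label{thm:gauss}
Let the points be Gaussian with a nonsingular covariance, and let $N^{2/n}\to a\in(1,\infty)$. Fix $d\ge1$, and put $g_d=(d!)^{1/d}$.
\begin{itemize}
\item[1)] If $a<g_{d+1}$, then $T(\cS)\le d$ w.h.p. If $a>g_{d+1}$, then $T(\cS,\cY)>d$ w.h.p. for random errors.
\item[2)] Let $\cY$ consist of the first sample point. If $a<eg_d$, then $T(\cS,\cY)\le d$ w.h.p. If $a>eg_d$, then $T(\cS,\cY)>d$ w.h.p.
\end{itemize}
\end{thm}

\begin{table}[h]
\centering
\caption{The base $b$ of the largest sample size $b^{\,n+o(n)}$ for which $d$ rounds suffice.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$d$ & 1 & 2 & 3 & 4 & 5\\
\hline
Gaussian, any error set & 1.19 & 1.35 & 1.49 & 1.61 & 1.73\\
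Gaussian, one typical error & 1.65 & 1.96 & 2.22 & 2.45 & 2.66\\
Ball, any error set & 1.41 & 1.73 & 2.00 & 2.24 & 2.45\\
\hline
\end{tabular}
\end{table}

Table \ref{tab} lists the first values. Since $g_d\sim d/e$, the worst error set needs about $ea$ rounds when $a$ is large, and one typical error needs about $a$ rounds. A single mistake therefore sets off a cascade that is shorter than the worst possible one only by a factor of $e$.

\section{Conclusion}\label{sec:conclusion}

When Fisher separability fails, repeated correction still succeeds, and the number of rounds is governed by $N^{2/n}$. The known separation thresholds are the first members of infinite sequences of thresholds. We have found these sequences for the ball, for Gaussian data and for product measures.

The results concern exact correction on the available data with one node per error. They say nothing about unseen inputs. It remains open which clustering rules preserve termination, and how many nodes such rules can save.

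\appendix

\section{Proofs of the theorems and auxiliary statements}\label{app:proofs}

\subsection*{Proof of Theorem \ref{thm:termination}}

We use the identity
\begin{equation}\label{eq:identity}
\|\bfy\|^2-\|\bfx\|^2-\|\bfy-\bfx\|^2=2\langle\bfy-\bfx,\bfx\rangle .
\end{equation}
It shows that $\bfx\to\bfy$ implies $\|\tilde\bfy\|>\|\tilde\bfx\|$, so a chain has at most $N$ points. By (\ref{eq:recursion}), every point of $\cY^i$ ends an $i$-chain starting in $\cY$. This proves the upper bound.

Let $\bfx_1,\dots,\bfx_D$ be an alternating chain. We claim that, for $j\ge i$, the point $\bfx_j$ is in $\cY^i$ exactly when $j-i$ is even. This holds for $i=1$. Assume it for $i$, and let $j\ge i+1$. If $j-i$ is even, then $\bfx_j\in\cY^i$, so $\bfx_j\notin\cY^{i+1}$. Otherwise $\bfx_j\notin\cY^i$ and $\bfx_{j-1}\in\cY^i$, so $\bfx_j\in\cY^{i+1}$. The claim follows, and it gives $\bfx_D\in\cY^D$. Finally, every chain alternates for a suitable $\cY$. $\square$

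\subsection*{Auxiliary estimates}

Let $X$ be isotropic in $\Real^n$ with a log-concave density $f$. We use three known facts, in which $C$ is absolute:
\begin{itemize}
\item[F1)] $\sup f\le C^n$ (the slicing theorem \cite{KL25}; see \cite[Section 5]{GM14} for the passage from bodies to densities);
\item[F2)] $P(\langle X,\bfe\rangle\ge t)\le e^{1-t}$ for every unit vector $\bfe$ \cite{LV07};
\item[F3)] $P(\|X\|\ge Ct)\le e^{-t}$ for $t\ge\sqrt n$ \cite{Paouris06}.
\end{itemize}
They imply that
\begin{equation}\label{eq:density}
f(\bfx)\le C^ne^{-\|\bfx\|}.
\end{equation}
To see this, let $\bfe=\bfx/\|\bfx\|$. The set $\{\bfy\,|\,\langle\bfy,\bfe\rangle\ge-2\}$ has probability at least $3/4$. Integrating the inequality $f((\bfx+\bfy)/2)\ge f(\bfy)\sqrt{f(\bfx)/\sup f}$ over it gives
\[
\tfrac34\,2^{-n}\sqrt{f(\bfx)/\sup f}\le P(\langle X,\bfe\rangle\ge\|\bfx\|/2-1)\le e^{2-\|\bfx\|/2}.
\]

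Next we remove the empirical whitening. By affine invariance, we assume from now on that the distribution has mean zero and covariance $\sigma^2I$ with $\sigma\le1$. Put $s=N^{-1/4}$.

\begin{lem}\label{lem:whitening}
Under Assumption \ref{assume}, w.h.p. all distinct $\bfx,\bfy\in\cS$ satisfy
\[
\langle\bfy-\bfx,\bfx\rangle\ge s\ \Longrightarrow\ \bfx\to\bfy\ \Longrightarrow\ \langle\bfy-\bfx,\bfx\rangle\ge-s .
\]
\end{lem}
{\it Proof.} By scaling it suffices to take $\sigma=1$. By F2) or by boundedness, $E\|X\|^4\le Cn^2$, and w.h.p. all coordinates of all sample points are at most $2n^2$ in absolute value. The empirical first and second moments have mean squared errors at most $Cn^2/N$ in the Euclidean and Frobenius norms. Hence w.h.p. $\|\overline{\bfx}\|$ and $\|\Sigma^{-1}-I\|$ are at most $N^{-1/3}$. The left-hand side of (\ref{eq:link}) equals $\langle\bfy-\bfx,\Sigma^{-1}(\bfx-\overline{\bfx})\rangle$. It therefore differs from $\langle\bfy-\bfx,\bfx\rangle$ by at most $Cn^5N^{-1/3}<s$. $\square$

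Call a sequence of distinct points a {\it weak}, {\it exact} or {\it strong} chain if all the numbers $\langle\bfx_{j+1}-\bfx_j,\bfx_j\rangle$ are at least $-s$, $0$ or $s$, respectively. By Theorem \ref{thm:termination} and Lemma \ref{lem:whitening}, upper bounds on $T$ follow by excluding weak chains, and lower bounds follow by finding strong ones.

Put $\bfx_0=0$ and $\bfxi_j=\bfx_j-\bfx_{j-1}$. By (\ref{eq:identity}), a weak $D$-chain satisfies
\begin{equation}\label{eq:energy}
\sum_{j=a+1}^{b}\|\bfxi_j\|^2\le\|\bfx_b\|^2-\|\bfx_a\|^2+2sD,\qquad 0\le a<b\le D,
\end{equation}
and for exact chains the last term can be dropped. The passage from points to increments preserves volume. Stirling's bounds $(x/e)^x\le\Gamma(x+1)\le e\sqrt x\,(x/e)^x$, $x\ge1$, give
\begin{equation}\label{eq:volumes}
V_{nD}\le(2\sqrt n)^D D^{-nD/2}\,V_n^D .
\end{equation}
So for uniform points in $K\subset B_n(R)$, the expected number of weak $D$-chains is at most
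\begin{equation}\label{eq:first_moment}
\frac{N^DV_{nD}(R^2+2sD)^{nD/2}}{\Volume(K)^D}\le\left(2\sqrt n\,\frac{NV_n}{\Volume(K)}\Big(\frac{R^2}{D}+2s\Big)^{n/2}\right)^D .
\end{equation}

\subsection*{Proof of Theorem \ref{thm:ball}}

Let $D=d+1$ and $u_j=\|\bfx_j\|^2$. Constants in this proof may depend on $D$ and $\lambda$.

{\it Step 1: the law of an exact chain.} Take $D$ independent uniform points. Let $r_j=\|\bfx_j\|$, and let $\phi_j$ be the angle between $\bfx_j$ and $\bfx_{j+1}$. These variables are independent, and $\cos^2\phi_j$ has the law $\mathrm{Beta}(\frac12,\frac{n-1}2)$. The points form an exact chain when $r_j\le r_{j+1}\cos\phi_j$ for all $j<D$. On this event put $\tau_j=r_j/(r_{j+1}\cos\phi_j)$ for $j<D$, and $\tau_D=r_D$. The $\tau_j$ range over $[0,1]$, and
\[
\prod_{j\le D}nr_j^{n-1}dr_j=\prod_{j<D}\cos^{jn}\phi_j\ \prod_{j\le D}n\tau_j^{jn-1}d\tau_j .
\]
By Stirling's formula,
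\[
E[(\cos\phi_j)_+^{jn}]=\frac{\Gamma(\frac n2)\Gamma(\frac{jn+1}2)}{2\sqrt\pi\,\Gamma(\frac{(j+1)n}2)}\sim\sqrt{\frac{j+1}2}\ \frac{j^{jn/2}}{(j+1)^{(j+1)n/2}} .
\]
Hence the probability of an exact chain is
\begin{equation}\label{eq:pD}
p_D=\frac1{D!}\prod_{j<D}E[(\cos\phi_j)_+^{jn}]\sim\frac{D^{-Dn/2}}{\sqrt{2^{D-1}D!}} .
\end{equation}
The expected number of exact $D$-chains in $\cS$ tends to $\Lambda=\lambda^D/\sqrt{2^{d}D!}$.

Conditionally on an exact chain, the $\tau_j$ and $\phi_j$ are independent, $\tau_j^{jn}$ is uniform on $[0,1]$, and $\cos^2\phi_j$ is $\mathrm{Beta}(\frac{jn+1}2,\frac{n-1}2)$. So $u_D=1-O_P(1/n)$, and the independent ratios $u_j/u_{j+1}$ have the same Gaussian fluctuations, on the scale $n^{-1/2}$, as $\mathrm{Beta}(\frac{jn}2,\frac n2)$ variables. Independent variables with the latter laws are the ratios of consecutive partial sums of $D$ i.i.d. $\mathrm{Gamma}(n/2)$ variables. By the central limit theorem, $\big(\sqrt n(u_j-j/D)\big)_{j<D}$ converges in law to a positive multiple of
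\[
\Big(\sum_{i\le j}(\zeta_i-\overline\zeta)\Big)_{j<D},
\]
where $\zeta_1,\dots,\zeta_D$ are independent standard normal variables with average $\overline\zeta$. Almost surely, exactly one cyclic shift of the $\zeta_i$ makes all these sums positive \cite{Spitzer56}. They are therefore all positive with probability $1/D$.

{\it Step 2: weak chains are strong.} Fix a small $\varepsilon>0$. Call a chain {\it regular} if the Gram matrix of $\bfxi_1,\dots,\bfxi_D$ is within $\varepsilon$ of $I/D$ in every entry. The increments of a weak chain lie in $B_{nD}(\sqrt{1+2sD})$, and only an $e^{-cn}$ fraction of this ball is irregular. The bound (\ref{eq:first_moment}) is polynomial in $n$ here. So the expected number of irregular weak chains tends to $0$.

Let $t=1+\sqrt s$. The map $\bfx_j\mapsto t^{j-D}\bfx_j$ keeps the points in the ball and multiplies volume by $1-o(1)$. It takes regular weak chains to strong chains, because
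\[
t^{2(j-D)}\big(t\langle\bfx_{j+1}-\bfx_j,\bfx_j\rangle+\sqrt s\,u_j\big)\ge s
\]
for large $n$. The expected numbers of weak and of strong chains thus both tend to $\Lambda$. Consequently, w.h.p. every weak $D$-chain is regular and strong.

{\it Step 3: the barrier.} Call an exact regular $D$-chain {\it good} if $u_j\ge j/D+n^{-3/4}$ for all $j<D$. By Step 1, the expected number of good chains tends to $\Lambda/D$. Step 1 also shows that w.h.p. no exact $D$-chain has $|u_j-j/D|<n^{-3/4}$ for any $j<D$. If $u_j\le j/D-n^{-3/4}$, then the first $j$ points form an exact chain in a ball of that squared radius. By (\ref{eq:pD}), the expected number of such $j$-chains is at most
\[
N^jp_j\,(j/D-n^{-3/4})^{jn/2}=O\big(e^{-Dn^{1/4}/2}\big).
\]
So w.h.p. $T(\cS)\le d$ holds if and only if there is no good chain.

{\it Step 4: overlaps.} For small $\varepsilon$, the norm of a point determines its position in a regular chain. Condition on a good chain, and fix a nonempty proper set $J$ of positions. Consider the good chains that agree with it on $J$ and otherwise use new points. Their expected number is at most a product over the maximal runs of positions outside $J$. We show that each factor tends to $0$ uniformly.

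Suppose that the run consists of the last $h$ positions. By (\ref{eq:energy}), its increments have total squared norm at most $1-u_{D-h}\le h/D-n^{-3/4}$. By (\ref{eq:volumes}), the factor is at most $n^{O(1)}e^{-Dn^{1/4}/2}$.

Otherwise the run consists of the $h=b-a-1$ positions between some $a\in J\cup\{0\}$ and $b\in J$. Put $\bfw=\bfx_b-\bfx_a$. By (\ref{eq:energy}) and regularity, the new increments satisfy
\[
\sum_{j=a+1}^b\Big\|\bfxi_j-\frac{\bfw}{h+1}\Big\|^2\le u_b-u_a-\frac{\|\bfw\|^2}{h+1}\le\frac hD+C\varepsilon .
\]
This confines the new points to an ellipsoid of volume $(h+1)^{-n/2}V_{nh}(h/D+C\varepsilon)^{nh/2}$, since the $h\times h$ second-difference matrix has determinant $h+1$. The factor is at most $n^{O(1)}2^{-n/2}e^{C\varepsilon n}$, which tends to $0$ for small $\varepsilon$.

Let $W$ be the number of good chains. Tuples with no common index are independent, so the Chen--Stein bound \cite[Theorem 1]{AGG89} gives $|P(W=0)-e^{-EW}|\le b_1+b_2$. Here $b_1=O(1/N)$ is the sum, over pairs of tuples with a common index, of the products of their probabilities of being good. The term $b_2$ is the expected number of ordered pairs of distinct overlapping good chains, which we have shown to be $o(1)$. Hence $P(W=0)\to e^{-\Lambda/D}$, which is (\ref{eq:limit_law}). The same theorem shows that $W$ is asymptotically Poisson. $\square$

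\subsection*{Proof of Corollaries \ref{cor:floor} and \ref{cor:cost}}

If $N^{2/n}\to a<D$, then (\ref{eq:first_moment}) tends to $0$. This gives the upper bounds on the number of rounds in both corollaries.

The lower bound in Corollary \ref{cor:floor} is trivial for $a<2$, so let $D=\lfloor a\rfloor\ge2$. Apply the preceding proof to the first $\lfloor\lambda D^{n/2}\rfloor$ points. The number of good chains among them is asymptotically Poisson with mean $\Lambda/D$. W.h.p. these chains are disjoint and strong, also for the smaller slack $s$ of the full sample. Each alternates independently with probability at least $\min\{q,1-q\}^D$. Letting $\lambda\to\infty$ finishes the proof.

In Corollary \ref{cor:cost}, every point of $\cY^2\cup\cY^3$ ends a weak $2$-chain. The inequality $\langle\bfy-\bfx,\bfx\rangle\ge-s$ means that $\|\bfx-\bfy/2\|^2\le\|\bfy\|^2/4+s$. So the expected number of weak $2$-chains is at most $N^2(1/4+s)^{n/2}=o(N)$, whereas $|\cY|=(q+o(1))N$ w.h.p. $\square$

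\subsection*{Proof of Theorem \ref{thm:product}}

\begin{lem}\label{lem:containment}
Let $\mu$ be a probability measure on $\Real$. Let $\nu$ be a probability measure on $\Real^D$ with finite second moments, with all $G_j(\nu)>0$, and with $H_J(\nu)<\alpha|J|$ for all $J\ne\emptyset$. Take $D$ independent samples from $\mu^{\otimes n}$, each of size $m\ge e^{(\alpha-o(1))n}$. Then w.h.p. one can choose $\bfx_j$ from the $j$-th sample so that $\langle\bfx_{j+1}-\bfx_j,\bfx_j\rangle\ge cn$ for all $j<D$.
\end{lem}
{\it Proof.} Let $L_J$ be the density of $\nu_J^{\otimes n}$ with respect to $(\mu^{\otimes J})^{\otimes n}$, and let $L=L_{\{1,\dots,D\}}$. Choose $\alpha'<\alpha$ with $H_J(\nu)<\alpha'|J|$ for all $J\neq\emptyset$. Let $A$ be the set of tuples that satisfy the required inequalities and have $L_J\le e^{\alpha'|J|n}$ for all $J\ne\emptyset$. For small $c$, the law of large numbers gives $\nu^{\otimes n}(A)\to1$.

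Let $Z$ be the average of $L\mathbf 1_A$ over the $m^D$ tuples, so that $EZ\to1$. For two tuples agreeing exactly on $J\ne\emptyset$, the expected product of their terms is
\[
E\big[E[L\mathbf 1_A\,|\,(\bfx_j)_{j\in J}]^2\big]\le e^{\alpha'|J|n}E[L_J]=e^{\alpha'|J|n}.
\]
Such pairs form a fraction at most $m^{-|J|}$ of all pairs. Hence the variance of $Z$ tends to $0$, and $Z>0$ w.h.p. $\square$

Let $D=d+1$, and let $\mathcal C$ be the set of admissible measures in (\ref{eq:variational}). It is weakly compact and the objective is lower semicontinuous, so the minimum is attained. The minimum is positive because $\mu^{\otimes D}\notin\mathcal C$. Choose $D$ disjoint closed intervals in $(0,1]$ with positive $\mu$-measure, in increasing order. The product $\nu_0$ of the corresponding conditional measures has finite relative entropy and all $G_j(\nu_0)>0$. In particular $\alpha_d<\infty$.

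Suppose that $\alpha>\alpha_d$. Mix a minimizer with a small multiple of $\nu_0$. By convexity of relative entropy, the mixture satisfies the hypotheses of Lemma \ref{lem:containment}. Take the $D$ samples alternately from $\cY$ and from $\cS\setminus\cY$. The lemma gives a strong alternating $D$-chain.

Suppose that $\alpha<\alpha'<\alpha_d$. Each $\nu\in\mathcal C$ has a marginal $\nu_J$ with a closed neighborhood $F$ on which $\mathrm{KL}(\cdot\|\mu^{\otimes J})>\alpha'|J|$. Associate with a tuple of points the empirical measure of its $n$ columns of coordinates. By Sanov's theorem, this measure lies in $F$ with probability at most $e^{-(\alpha'|J|-o(1))n}$ for a given $|J|$-tuple. So w.h.p. this happens for none of the at most $N^{|J|}$ tuples.

Finitely many of the open sets $\{\nu'\,|\,\nu'_J\in\mathrm{int}\,F\}$ cover $\mathcal C$. By compactness they also cover $\{\nu'\,|\,\mbox{all }G_j(\nu')\ge-\kappa\}$ for some $\kappa>0$. For large $n$, this last set contains the empirical measure of every weak $D$-chain. Hence w.h.p. there is no weak $D$-chain. $\square$

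\subsection*{Proof of Theorem \ref{thm:convex}}

At least half of $K$ lies in $B_n(\sqrt{2n})$. Together with F1), this gives $c^n\le\Volume(K)\le C^n$. Isotropy and (\ref{eq:density}) then give $\sqrt n\le R\le Cn$. Define $\ell_0$ by $NV_n\ell_0^n=\Volume(K)$, and let $\Delta=R^2/\ell_0^2$. Since $\ell_0$ is of order $\sqrt n\,N^{-1/n}$,
\[
\ell_0=o(\sqrt n),\qquad s=o(\ell_0^2),\qquad \Delta\to\infty,\qquad \Delta=e^{o(n)}.
\]
Fix $\eta\in(0,1/100)$. For $D=\lceil(1+\eta)\Delta\rceil$, the bound (\ref{eq:first_moment}) tends to $0$. It remains to construct a strong alternating chain with $(1-O(\sqrt\eta))\Delta$ points. The chain will advance slowly towards a farthest point of $K$ while taking sideways steps of length about $\ell_0$.

{\it Step 1: sideways steps.} Choose a unit vector $\bfe$ with $R\bfe\in K$, and let $L$ be the orthogonal projection of $K$ onto $\bfe^\perp$. It supports an isotropic log-concave measure. Put $\ell=(1+\eta)\ell_0$. Lemma \ref{lem:balls}, applied with radius $\ell/\eta^2$ and then rescaled, gives $\bfb\in\bfe^\perp$ such that
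\[
A=\eta^2L\cap(\bfb+B_{n-1}(\ell))\quad\mbox{has}\quad\Volume(A)\ge e^{-\eta^2(n-1)/4}\,V_{n-1}\ell^{n-1}.
\]
A cap of this ball at distance at least $\eta\ell$ from its center has relative volume at most $e^{-\eta^2(n-1)/2}$. For large $n$ it therefore contains less than half of $A$. As $A$ is convex, it has a point $\bfa_0$ within $\eta\ell$ of $\bfb$.

Let $\bfz_*=\bfb/\eta$, $\rho=\ell/\sqrt\eta$ and $Z=\eta L\cap(\bfz_*+B_{n-1}(\rho))$. This set contains $\bfa_0/\eta$. For $\bfz\in Z$ define
\[
Z(\bfz)=\{(1-\eta)\bfz+\bfa\ |\ \bfa\in A,\ \langle\bfa-\bfb,\bfz-\bfz_*\rangle\le\eta\ell\rho\}.
\]
By the cap estimate, $\Volume(Z(\bfz))\ge\Volume(A)/2$. Every $\bfz'\in Z(\bfz)$ lies in $\eta L$ by convexity, and $\bfz'-\bfz_*=(1-\eta)(\bfz-\bfz_*)+(\bfa-\bfb)$. Hence
\[
\|\bfz'-\bfz_*\|^2\le\big((1-\eta)^2+2\eta^{3/2}+\eta\big)\rho^2\le\rho^2,\qquad \|\bfz'-\bfz\|\le(1+\sqrt\eta)\ell .
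\]
In particular $Z(\bfz)\subset Z$.

{\it Step 2: target sets.} Let $\delta=(1+4\sqrt\eta)\ell^2$ and $u_j=\eta R^2+j\delta$. Consider the disjoint shells $u_j\le\|\bfy\|^2\le u_j+\eta\ell^2$, $j\ge1$, that lie in $B_n((1-2\eta)R)$. There are $(1-O(\sqrt\eta))\Delta$ of them. Let $U_j(\bfz)$ be the set of points $t\bfe+\bfz'$ of the $j$-th shell with $t>0$ and $\bfz'\in Z(\bfz)$.

For such a point $\|\bfz'\|\le\eta R$, so $\sqrt\eta R/2\le t\le(1-2\eta)R$. Also $\bfz'+t_0\bfe\in\eta K$ for some $|t_0|\le\eta R$, and then $(t-t_0)\bfe\in(1-\eta)K$. Thus $U_j(\bfz)\subset K$. For each $\bfz'$, the admissible $t$ fill an interval of length at least $\eta\ell^2/(2R)$. Using $V_{n-1}\ge V_n/2$, we obtain for large $n$
\begin{equation}\label{eq:target}
N\,\frac{\Volume(U_j(\bfz))}{\Volume(K)}\ge\frac{\eta\ell}{8R}\,e^{-\eta^2n/4}(1+\eta)^n\ge e^{\eta n/2}.
\end{equation}

Let $\bfx=t\bfe+\bfz$ lie in the $(j-1)$-th shell, with $t>0$ and $\bfz\in Z$. Let $\bfy=t'\bfe+\bfz'\in U_j(\bfz)$. Since $\ell/R\to0$,
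\[
|t'-t|=\frac{|t'^2-t^2|}{t+t'}\le\frac{2\delta+2\eta R(1+\sqrt\eta)\ell}{\sqrt\eta R}\le3\sqrt\eta\,\ell .
\]
So $\|\bfy-\bfx\|^2\le(1+3\sqrt\eta)\ell^2$. Now (\ref{eq:identity}) gives $2\langle\bfy-\bfx,\bfx\rangle\ge(\sqrt\eta-\eta)\ell^2\ge2s$.

{\it Step 3: choosing the points.} W.h.p. we may pass to a subsample whose size is Poisson with mean $N/2$. Its errors and its correct points then form independent Poisson processes, and distinct shells are independent. Start with $\bfz=\bfa_0/\eta$. At step $j$ choose a point $t'\bfe+\bfz'\in U_j(\bfz)$, which is to be an error exactly when $j$ is odd, and replace $\bfz$ by $\bfz'$. By (\ref{eq:target}), the probability that some step fails is at most $\Delta\exp(-ce^{\eta n/2})\to0$. The resulting chain is strong and alternating, and $\eta$ is arbitrarily small. $\square$

\subsection*{Proof of Theorem \ref{thm:logconcave}}

Take the distribution isotropic. For the values of $D$ used below, $2sD\le1$ when $n$ is large.

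Suppose first that $\log N\le n$. By F3), w.h.p. all points have norm at most $C\log N$. By F1), two given points are within distance $c\sqrt n$ with probability at most $e^{-3n}$ if $c$ is small. So w.h.p. no pair is that close. By (\ref{eq:energy}), a weak $D$-chain then has $(D-1)c^2n\le C^2\log^2N+1$. This excludes $D=\lceil C'\Phi\rceil$ for a large absolute constant $C'$.

Suppose next that $\log N>n$. By (\ref{eq:energy}) and the Cauchy--Schwarz inequality, a weak $D$-chain has $\|\bfx_j\|\ge D^{-1/2}\sum_{i\le j}\|\bfxi_i\|-1$. By (\ref{eq:density}), its joint density is at most
\[
C^{nD}\prod_{i=1}^D\exp\big(-(D-i+1)\|\bfxi_i\|/\sqrt D\big).
\]
We have $\int_{\Real^n}e^{-t\|\bfxi\|}d\bfxi=n!\,V_nt^{-n}\le(C\sqrt n/t)^n$ and $D!\ge(D/e)^D$. So the expected number of weak $D$-chains is at most $\big(N(Cn/D)^{n/2}\big)^D$. This tends to $0$ for $D=\lceil4CnN^{2/n}\rceil$.

For the lower bound, let the first coordinate have density $e^{-(t+1)}$ on $[-1,\infty)$, and let the others be independent standard normal variables. Put
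\[
b=\tfrac14\min\{\log N,n\},\qquad\varepsilon=\min\{2,\,C_0N^{-1/n}\},\qquad t_j=b+j\varepsilon^2(1+3n/b),
\]
where $C_0$ is a large constant. Consider the sets $Q_j=[t_j,t_j+\varepsilon^2]\times B_{n-1}(\varepsilon\sqrt n)$ for $j\ge0$ with $t_j\le2b$. Their number is at least $b^2/(4n\varepsilon^2)\ge c\Phi$ and at most $1+n/\varepsilon^2$. For $\bfx\in Q_j$ and $\bfy\in Q_{j+1}$,
\[
\langle\bfy-\bfx,\bfx\rangle\ge3n\varepsilon^2-2n\varepsilon^2\ge s .
\]
If $\varepsilon=2$, the expected number of points in each $Q_j$ is at least $c\sqrt N$. Otherwise it is at least $Nc^n\varepsilon^{n+1}=(cC_0)^n\varepsilon\ge e^n$, since $\varepsilon\ge e^{-n}$. In both cases every $Q_j$ is occupied w.h.p., which gives the required strong chain. $\square$

\subsection*{Proof of Theorem \ref{thm:gauss}}

Take $\mu$ standard normal.

{\it Upper bounds.} By (\ref{eq:energy}), a weak $D$-chain has $\sum_j\|\bfx_j\|^2\ge\sum_i(D-i+1)\|\bfxi_i\|^2-o(1)$. Integrating over the increments, we find that $D$ given points form a weak chain with probability at most $(1+o(1))(D!)^{-n/2}$. A union bound with $D=d+1$ proves the first claim of 1).

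For 2), condition on the error $\bfx$, which has $\|\bfx\|^2=n+o(n)$ w.h.p. The same computation shows that $d$ given points continue $\bfx$ to a weak chain with probability at most $(1+o(1))e^{-d\|\bfx\|^2/2}(d!)^{-n/2}$. A union bound and Theorem \ref{thm:termination} prove the first claim of 2).

{\it An entropy inequality.} Let $\nu$ be the law of the partial sums of independent centered normal variables with variances $\frac1D,\frac1{D-1},\dots,1$. Then all $G_j(\nu)=0$. We claim that
\begin{equation}\label{eq:balanced}
H_J(\nu)\le\tfrac12|J|\log g_D\qquad\mbox{for all }J .
\end{equation}
Let $v_j=\sum_{l=D-j+1}^D1/l$ be the variance of the $j$-th sum, with $v_0=0$. For $j\in J$, let $j^-$ be the preceding element of $J\cup\{0\}$. The chain rule gives
\[
2H_J(\nu)=\sum_{j\in J}\big(v_j-1-\log(v_j-v_{j^-})\big).
\]
For the full set this equals $\log D!$, because $\sum_jv_j=D$. Its $j$-th term is $\varphi(D-j+1)$ plus a constant independent of $j$, where $\varphi(l)=\log l-\psi(l)$ and $\psi$ is the digamma function. The sequence $\varphi(l)$ decreases. The standard bounds $\log(l-\frac12)<\psi(l)<\log l$ give $0<\varphi(l)\le\log(1+1/l)$.

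Let $\overline\varphi$ be the average of $\varphi(1),\dots,\varphi(D)$. The maximal runs of positions outside $J$ contribute additively to $\log D!-2H_J(\nu)$. It suffices to show that a run of $h$ positions contributes at least $h\overline\varphi$, apart from $h$ times the constant. For a final run this follows from monotonicity of $\varphi$. Any other run corresponds to $l=i+1,\dots,m$, with $i\ge1$ and $m=i+h\le D$. Its removal also changes the term with $l=i$, so it contributes
\[
\sum_{l=i+1}^m\varphi(l)+\log\Big(i\sum_{l=i}^m\frac1l\Big).
\]
By concavity of the logarithm, the last term is at least
\[
\log\Big(1+\frac{ih}m\Big)\ge\frac hm\log(1+i)\ge\frac hm\sum_{l\le i}\varphi(l).
\]
The contribution is therefore at least $\frac hm\sum_{l\le m}\varphi(l)\ge h\overline\varphi$. This proves (\ref{eq:balanced}).

Multiplying the $j$-th coordinate by $(1+\kappa)^j$, with small $\kappa>0$, makes all $G_j$ positive and changes each $H_J$ arbitrarily little. So Lemma \ref{lem:containment} applies whenever $\alpha>\frac12\log g_D$.

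{\it Lower bounds.} For 1), apply the lemma with $D=d+1$ and with samples taken alternately from $\cY$ and $\cS\setminus\cY$.

For 2), condition on the error and rotate it to $(r,0,\dots,0)$, where $r^2=n+o(n)$. Consider the two slabs in which the first coordinate lies in $[r+1,r+2]$ and in $[r-2,r-1]$. W.h.p. each contains $(a/e)^{n/2+o(n)}$ points, and the remaining coordinates of these points are independent standard normal variables. By Lemma \ref{lem:whitening}, the points of the first slab belong to $\cY^2$ and those of the second do not.

Apply Lemma \ref{lem:containment} to the last $n-1$ coordinates, with $D=d$ and with samples taken alternately from the two slabs. This is allowed because $a/e>g_d$. The first coordinates change each $\langle\bfx_{j+1}-\bfx_j,\bfx_j\rangle$ by only $O(\sqrt n)$. We obtain a strong $d$-chain that alternates with respect to $\cY^2$. By Theorem \ref{thm:termination}, $T(\cS,\cY)=1+T(\cS,\cY^2)>d$. $\square$

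\section{Convex bodies vs small balls}\label{app:balls}

The steps in the proof of Theorem \ref{thm:convex} can be much longer than the inradius of the body. The next lemma shows that this costs little volume on the exponential scale.

\begin{lem}\label{lem:balls}
For every $\kappa>0$ there is $c(\kappa)>0$ with the following property for all large $m$. If a convex body $L\subset\Real^m$ supports an isotropic log-concave measure and $0<\ell\le c(\kappa)\sqrt m$, then for some $\bfb\in\Real^m$
\[
\Volume\big(L\cap(\bfb+B_m(\ell))\big)\ge e^{-\kappa m}\,\Volume(B_m(\ell)).
\]
\end{lem}

{\it Proof.} We use the following estimate \cite[Remark 6]{GM14}. Let $Q\subset\Real^m$ be a symmetric convex body, and let $v_j^-$ be the least value of $(\Volume(PQ)/V_j)^{1/j}$ over orthogonal projections $P$ of rank $j$. For $1\le k\le m$, the ball $B_m(1)$ can be covered by $2^k$ translates of $tQ$, where
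\[
t=C\,\frac mk\log\Big(e+\frac mk\Big)\max_{1\le j\le k}\frac{2^{-k/(3j)}}{v_j^-}.
\]
Take $Q=L-L$, which contains $L$ because $0\in L$. Every projection of $Q$ supports an isotropic log-concave measure, so F1) gives $v_j^-\ge c\sqrt j$. Fix a small $\beta>0$ and let $k=\lceil\beta m\rceil$. Then $t\le C(\beta)/\sqrt m$. For $\ell\le\beta^2\sqrt m/C(\beta)$ it follows that
\begin{equation}\label{eq:cover}
\Volume(L+B_m(\ell))\le2^k\,\Volume(L+\beta^2Q)\le2^k\Big(\frac{1+\beta^2}{1-\beta}\Big)^m\Volume\big((1-\beta)L-\beta^2L\big).
\end{equation}

We bound the last volume by the convolution method of Rogers and Shephard \cite{RS57}. The function $\bfx\mapsto\Volume(L\cap(\bfx+\beta L))$ has integral $\beta^m\Volume(L)^2$. If $\bfx=(1-\beta)\bfy-\beta^2\bfz$ with $\bfy,\bfz\in L$, then both $L$ and $\bfx+\beta L$ contain $(1-\beta)\bfy+(\beta-\beta^2)L$. So the function is at least $\beta^m(1-\beta)^m\Volume(L)$ at such points, and
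\[
\Volume\big((1-\beta)L-\beta^2L\big)\le(1-\beta)^{-m}\,\Volume(L).
\]
With (\ref{eq:cover}), this gives $\Volume(L+B_m(\ell))\le e^{\kappa m}\Volume(L)$ when $\beta$ is small enough and $m$ is large.

Finally, the function $\bfb\mapsto\Volume(L\cap(\bfb+B_m(\ell)))$ has integral $\Volume(L)\Volume(B_m(\ell))$ and vanishes outside $L+B_m(\ell)$. Its maximum is at least its average over that set. $\square$

\end{document}
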